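# On the number of modes of the log-spectrum of large wavelet random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling exponents (Hurst modes) of a high-dimensional fractal system are read off the peaks of the distribution of its wavelet log-eigenvalues. In this work, we ask whether random matrix noise can create more peaks than there are exponents. The answer rests on a new bound for two classical spectral laws. The free convolution of an $r$-point measure with a semicircle law has at most $r$ local maxima. So has the Marchenko–Pastur density generated by $r$ distinct population eigenvalues and an aspect ratio below one, on both the linear and the logarithmic scale. These bounds hold although free convolution does not preserve unimodality. We extend the logarithmic bound to temporally correlated data with a small aspect ratio. We deduce that, under orthogonal or Gaussian mixing, the smoothed wavelet log-spectrum asymptotically never overcounts the Hurst modes, however close to one another they are. By contrast, slope estimates based on two scales can display $2r-2$ peaks.

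## 1 Introduction

A *wavelet random matrix* is the matrix
$$
\mathcal W(a)=\frac1N\sum_{k}\mathcal D(a,k)\mathcal D(a,k)^\top\in\mathbb R^{p\times p}\tag{1.1}
$$
formed from the $N$ wavelet coefficients of a $p$-variate time series at a scale $a$. Suppose the series is a linear mixture of independent fractional Brownian motions whose exponents are drawn from a discrete distribution $\pi(dH)$. A *Hurst mode* is one of the $r$ atoms of $\pi(dH)$. A *mode* of a continuous density is a local maximum at which the density is positive. Abry, Didier, Orejola and Wendt (2025) estimate the Hurst modes by clustering the *wavelet log-eigenvalues*
$$
\widehat H_\ell=\frac{\log\lambda_\ell(\mathcal W(a))}{2\log a}-\frac12,\qquad \ell=1,\dots,p.\tag{1.2}
$$
Their Figure 2 shows a histogram in which three Hurst modes look like two.

In this paper, we ask the opposite question. *Can the log-eigenvalues display more modes than there are Hurst modes?* Eigenvalues repel, so overlapping clusters deform one another, and one might expect new peaks to be pushed up between them or on their flanks. We show that this does not happen. Our main result (Theorem 3.1) bounds by $r$ the number of modes of the relevant limiting spectral densities. Theorem 3.2 turns this into a statement about (1.2) that needs no separation between the Hurst modes.

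The question connects *mode counting* with *random matrix theory*. In the former subject, the basic fact is that a Gaussian location mixture with $r$ components on the line has at most $r$ modes. The reason is that Gaussian smoothing never increases the number of sign changes (Schoenberg (1951), Karlin (1968)). Silverman (1981) built his test for multimodality on this property.

For eigenvalues, Gaussian smoothing is replaced by free convolution with a semicircle or Marchenko–Pastur law (Marchenko and Pastur (1967), Pastur (1972)). The *support* of the resulting laws is well understood. When the input has $r$ atoms, it has at most $r$ connected components (Silverstein and Choi (1995), Biane (1997); see Moreillon and Schnelli (2022) for general free additive convolutions). Work on their *shape* has focused on unimodality. The closest results are those of Hasebe and Ueda (2018). They prove that free convolution with a semicircle law is unimodal when the input is symmetric and unimodal, or when it is compactly supported and the variance is large. They also prove that it can destroy unimodality, so the classical argument has no free counterpart. Their method, which goes back to Haagerup and Thorbjørnsen (2014), counts how often the density takes a given value. For $r$ atoms that count is at most $2r$, but this does not control peaks of different heights. We know of no earlier result that bounds the number of modes by $r$.

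For *wavelet random matrices*, Abry, Boniece, Didier and Wendt (2024) study finitely many large eigenvalues, and Orejola et al. (2022) propose a test of unimodality. Abry, Didier, Orejola and Wendt (2024, 2025) treat fixed Hurst modes and $p=o(\sqrt N)$, so that the clusters separate and shrink to points. For separable sample covariance matrices with $p/N\to0$, Wang and Paul (2014) show that separated clusters are semicircular. Here the clusters may overlap, they are examined at the scale of their own width, and $p$ may be a small fixed fraction of $N$.

The proof continues the density to a holomorphic function on a second sheet of the spectral curve. From each mode we follow a path along which this function increases. The paths cannot return, merge or stop, and there are only $r$ places for them to go. Counting critical points by following level lines of a harmonic function is a classical idea (Radó (1930), Alessandrini (1987)). What is new is the function to which it is applied, and the inequalities that keep the paths from leaving the sheet.

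Section 2 contains the definitions and assumptions. The main results are stated in Section 3 and applied in Section 4. Section 5 lists open problems. The proofs are given in the Appendix.

## 2 Preliminaries and assumptions

We write $\mathbb C^\pm$ for the open upper and lower half-planes and $\varphi_b$ for the $\mathcal N(0,b^2)$ density. Eigenvalues are ordered increasingly, and "e.s.d." stands for empirical spectral distribution.

### 2.1 Wavelet random matrices

Fix an orthonormal multiresolution analysis with compactly supported scaling function $\phi$ and wavelet $\psi$. We assume that $\psi$ has at least two vanishing moments and that $\widehat\psi(x)=O(|x|^{-1-\epsilon})$ for some $\epsilon>0$. For a dyadic scale $a\ge2$, let
$$
\mathcal D(a,k)=\sum_{t}g_k(t)Y(t),\qquad g_k(t)=a^{-1/2}\int\phi(s-t)\,\psi(s/a-k)\,ds .
$$
The sum in (1.1) runs over the $N\sim n/a$ shifts $k$ for which $\mathcal D(a,k)$ depends only on $Y(1),\dots,Y(n)$.

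### 2.2 Measurements and assumptions

**Assumption (A1).** The number $r$ and the probabilities $\pi_1,\dots,\pi_r>0$ are fixed. The Hurst modes $\breve H_1<\dots<\breve H_r$ lie in a fixed interval $[\underline H,\overline H]\subset(0,1)$ and may depend on $n$.

**Assumption (A2).** We observe $Y(t)=\mathbf PX(t)\in\mathbb R^p$, $t=1,\dots,n$, with $\mathbf P$ independent of $X$. The entries of $X$ are independent. Each is a standard fractional Brownian motion whose exponent equals $\breve H_i$ with probability $\pi_i$.

**Assumption (A3).** As $n\to\infty$, $a\to\infty$ and $p\to\infty$. With $c_n=p/N$, one of the following holds.

- **(O)** $\mathbf P$ is orthogonal and $\limsup c_n\le c_*$. The constant $c_*>0$, chosen in Section B.4, depends only on the wavelet and on $\underline H,\overline H$.
- **(G)** $\mathbf P$ has independent $\mathcal N(0,1/p)$ entries and $c_n\to0$.

Assumption (A1) allows the Hurst modes to be arbitrarily close. Design (O) is the one simulated by Abry, Didier, Orejola and Wendt (2025), and (G) models generic non-orthogonal mixing. A single cluster of log-eigenvalues has width of order
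$$
\delta_n=\frac{e_n}{2\log a},\qquad e_n=\sqrt{c_n}\ \text{ under (O)},\qquad e_n=1\ \text{ under (G)}.
$$

### 2.3 Limiting spectral distributions

Let $\nu=\sum_{i=1}^r\nu_i\delta_{t_i}$ be a probability measure with $r$ atoms. We use two known descriptions.

**(L1)** (Pastur (1972), Biane (1997)). Let $\sigma_v$ be the centered semicircle law of variance $v$, and let $\theta(z)=v\sum_i\nu_i/(z-t_i)$. For $x\in\mathbb C^+$, the equation $z+\theta(z)=x$ has a unique solution $S(x)\in\mathbb C^+$. The free convolution $\nu\boxplus\sigma_v$ has Cauchy transform $\theta(S(x))/v$.

**(L2)** (Zhang (2006); see Couillet and Hachem (2014), Propositions 1.1, 1.2 and 2.2, in the variables $z=-1/\tilde\delta$, $w=-1/\delta$). Let $\Gamma$ be a $p\times N$ standard Gaussian matrix with $p/N\to c>0$. Let $T,B\ge0$ have e.s.d.s converging to $\nu$ and to a compactly supported $\beta\ne\delta_0$, where all $t_i>0$. Then the e.s.d. of $N^{-1}T^{1/2}\Gamma B\Gamma^\top T^{1/2}$ converges almost surely to a law $\mu(c,\nu,\beta)$. This law has no atom at $0$ if $c\le\beta(0,\infty)$. Put
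$$
c_i=c\nu_i,\qquad \theta(z)=\sum_{i=1}^r\frac{c_it_i}{z-t_i}.
$$
For $x\in\mathbb C^+$, the system
$$
\theta(z)=\int\frac{s}{w-s}\,\beta(ds)=\frac{x}{zw}\tag{2.1}
$$
has a unique solution $(z,w)=(S(x),\tilde S(x))\in\mathbb C^+\times\mathbb C^+$. It is holomorphic in $x$, it satisfies $\tilde S(iy)\to\infty$ as $y\to\infty$, and
$$
\Theta(x):=\theta(S(x))=c\int\frac{\lambda}{x-\lambda}\,\mu(c,\nu,\beta)(d\lambda).\tag{2.2}
$$
The choice $\beta=\delta_1$ gives the Marchenko–Pastur law with population spectrum $\nu$.

## 3 Main results

The first theorem concerns the limiting laws alone.

**Theorem 3.1.** *Let $\nu$ be a probability measure with $r$ atoms, all positive in (ii) and (iii).*

*(i) For every $v>0$, the density of $\nu\boxplus\sigma_v$ has at most $r$ modes.*

*(ii) Let $0<c\le1$ and $\lambda\sim\mu(c,\nu,\delta_1)$. The density of $\log\lambda$ has at most $r$ modes. If $c<1$, so has the density of $\lambda$.*

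*(iii) For every $\kappa\ge1$ there is $c_0(\kappa)>0$, independent of $r$ and $\nu$, with the following property. If $c\le c_0(\kappa)$, if $\beta$ is supported in $[0,\kappa]$ with mean at least $1/2$, and if $\lambda\sim\mu(c,\nu,\beta)$, then the density of $\log\lambda$ has at most $r$ modes.*

The bounds are attained when $v$ or $c$ is small, since the support then has $r$ components. Part (iii) is needed because wavelet coefficients are correlated in time.

To state the second theorem, smooth the log-eigenvalues (1.2) with a bandwidth equal to $b$ cluster widths:
$$
\widehat f_b(H)=\frac1p\sum_{\ell=1}^p\varphi_{b\delta_n}(H-\widehat H_\ell).
$$
Let $\widehat r(b)$ be the number of modes of $\widehat f_b$. Let $\widehat r(b,\epsilon)$ be the number of those at which $\delta_n\widehat f_b\ge\epsilon$. Put $\Delta_{\min}=\min_{i\ne k}|\breve H_i-\breve H_k|$, with $\Delta_{\min}=\infty$ if $r=1$.

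**Theorem 3.2.** *Suppose (A1–A3) hold, and fix any $b>0$.*

*(i) Under (O), $\ \mathbb P\big(\widehat r(b')\le r\text{ for all }b'\ge b\big)\to1$.*

*(ii) Under (G), $\ \mathbb P\big(\widehat r(b,\epsilon)\le r\big)\to1$ for every $\epsilon>0$.*

*(iii) Suppose also that $\Delta_{\min}/\delta_n\to\infty$. Then $\mathbb P(\widehat r(b)=r)\to1$ under (O), and $\mathbb P(\widehat r(b,\epsilon)=r)\to1$ under (G) for all small enough $\epsilon>0$.*

**Remark 3.3.**

(i) The constant $b$ may be arbitrarily small. The theorem therefore concerns the inner shape of overlapping clusters, and is not an effect of oversmoothing.

(ii) Some restriction on $\mathbf P$ is necessary. If $r=1$, $c_n\to0$ and $\mathbf P$ is diagonal with $k$ fixed positive values, then the log-eigenvalues form $k$ separated clusters.

(iii) Abry, Didier, Orejola and Wendt (2025) allow more general $\mathbf P$, and they also estimate the locations and the probabilities. On the other hand, they require fixed Hurst modes, $p=o(\sqrt N)$, a condition relating the $\pi_i$, and a lower bound on the growth of $a$. None of these is needed here.

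## 4 Application

In model (A2), the presence of several Hurst modes is interpreted as *cointegration*. Under (O), consider the test that rejects the hypothesis $r\le k$ when $\widehat r(b)>k$. Its size tends to zero by Theorem 3.2. Since the Hurst modes may depend on $n$, this is uniform over their locations. Thus every peak counts as evidence, however shallow it is and whether or not a gap surrounds it.

Peaks do appear before gaps. Take two equally likely Hurst modes with $(\breve H_2-\breve H_1)/\delta_n\to2d$, under (O) with $c_n\to0$. By Lemma B.3, the rescaled log-spectrum converges along subsequences to a translate of $\frac12(\delta_{-d}+\delta_d)\boxplus\sigma_v$. This law has a gap only if $d>\sqrt v$, but it is bimodal as soon as $d>\sqrt v/2$ (Hasebe and Ueda (2018), Example 2.1). With small $b$, counting modes therefore detects cointegration at half the separation at which a gap opens.

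In practice, log-eigenvalues are often regressed across scales in order to remove bias (Abry and Didier (2018)). The simplest such statistic is
$$
\widetilde H_\ell=\frac{\log\lambda_\ell(\mathcal W(2^qa))-\log\lambda_\ell(\mathcal W(a))}{2q\log2}-\frac12 .
$$
The guarantee of Theorem 3.2 does not survive this operation.

**Proposition 4.1.** *For every $r\ge3$ there are $q\in\mathbb N$, $b>0$ and a sequence of models satisfying (A1–A3), with design (O) and $c_n\to0$, for which the following holds. With probability tending to one, $p^{-1}\sum_\ell\varphi_{b\sqrt{c_n}}(\cdot-\widetilde H_\ell)$ has at least $2r-2>r$ modes.*

Hence the number of Hurst modes is more safely assessed at a single scale.

## 5 Conclusion and discussion

Under (A1–A3), random matrix noise can hide Hurst modes at a single scale, but asymptotically it cannot add any. This follows from a sharp bound on the number of modes of deformed semicircle and Marchenko–Pastur laws.

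Three questions remain open. First, our constant $c_*$ is not explicit, and we do not know whether the usual wavelets allow all ratios $c_n<1$. Second, the proof of Theorem 3.1(ii) uses $c\le1$ in the inequality (B.4), and we do not know whether the bound holds for $c>1$. Third, we have not determined how fast $b$ may tend to zero in Theorem 3.2.

## Appendix A. Wavelet framework

**Lemma A.1.** *Let $a^{2H+1}C_H$ be the (Toeplitz) covariance matrix of $N$ consecutive wavelet coefficients of a standard fractional Brownian motion at scale $a$. There is $\kappa_1$, depending only on the wavelet and on $\underline H,\overline H$, such that for $H,H'\in[\underline H,\overline H]$,*
$$
\kappa_1^{-1}I\le C_H\le\kappa_1I,\qquad\|C_H-C_{H'}\|\le\kappa_1|H-H'| .
$$

*Proof.* The sequences $g_k$ are the coordinates of the orthonormal functions $a^{-1/2}\psi(\cdot/a-k)$ in the basis $\phi(\cdot-t)$. So, for a unit vector $u\in\mathbb R^N$, the sequence $g=\sum_ku_kg_k$ has unit norm. Hence $Q(d\lambda)=|\widehat g(\lambda)|^2d\lambda/2\pi$ is a probability measure on $[-\pi,\pi]$. The spectral representation of fractional Brownian motion gives
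$$
u^\top C_Hu=\int|a\lambda|^{-2H-1}\chi_H(\lambda)\,Q(d\lambda),\qquad\chi_H(\lambda)=C(H)\sum_{m\in\mathbb Z}|1+2\pi m/\lambda|^{-2H-1},
$$
where $C(H)$ is smooth and positive. Uniformly in $\lambda$, the function $\chi_H$ is bounded above and below and is Lipschitz in $H$. Also, $\xi^{-2H-1}(1+|\log\xi|)\le C(1+\xi^{-4})$ for $\xi>0$. It therefore suffices to find constants $C$ and $R$ such that
$$
\int|a\lambda|^{-4}Q(d\lambda)\le C,\qquad Q(|a\lambda|\le R)\ge\tfrac12 .
$$

Each $g_k$ is supported in an interval of length $O(a)$ and annihilates affine sequences (Mallat (1999), Theorem 7.4). Thus $g_k$ is the second difference of a sequence supported in that interval, with norm $O(a^2)$. The intervals have bounded overlap, so $g$ is also the second difference of a sequence of norm $O(a^2)$. This gives the first bound.

For the second, we may assume $R<\pi a$. We have $|\widehat g(\lambda)\widehat\phi(\lambda)|^2=a|\widehat u(a\lambda)\widehat\psi(a\lambda)|^2$ and $|\widehat\phi|\le1$. Therefore
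$$
Q(|a\lambda|\le R)\ge1-\frac1{2\pi}\int_{|\xi|>R}|\widehat u(\xi)\widehat\psi(\xi)|^2d\xi .
$$
Since $\widehat u$ is periodic and $\widehat\psi$ decays, the last integral tends to zero as $R\to\infty$, uniformly in $u$. $\square$

## Appendix B. Main proofs and auxiliary results

### B.1 A counting principle

All parts of Theorem 3.1 follow from the next proposition.

**Proposition B.1.** *Let $\vartheta(z)=\sum_{i=1}^rA_i/(z-z_i)$, with $A_i>0$ and $z_i\in\mathbb R$. Let $0<6K<\eta\le\infty$, and let $\mathcal O$ be the unbounded component of $\{|\vartheta|<\eta\}$. Let $h$ be meromorphic on $\mathcal O$, with real poles only, such that $h(\bar z)=\overline{h(z)}$ and $h(z)/z\to1$ as $z\to\infty$. Suppose that*

*(a) for each $x\in\mathbb C^+$, the equation $h(z)=x$ has exactly one solution $S(x)$ in $\mathcal O\cap\mathbb C^+$, and $\Phi=\vartheta\circ S$ satisfies $|\Phi|\le K$.*

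*Then $S$ and $\Phi$ extend continuously to $\mathbb R$. They extend holomorphically across $\Omega=\{x\in\mathbb R:\rho(x)>0\}$, where $\rho=-\operatorname{Im}\Phi$. Suppose in addition that*

*(b) $\vartheta'(z)-h'(z)\operatorname{Re}\Phi'(x)<0$ whenever $x\in\Omega$ and $z\in\mathcal O\cap\mathbb R$ satisfy $h(z)=x$, $h'(z)\le0$ and $\vartheta(z)=\operatorname{Re}\Phi(x)$.*

*Then $\rho$ has at most $r$ modes.*

*Proof.* **Step 1: boundary values.** By the uniqueness in (a), $h'$ does not vanish at any point of $\mathcal O\cap\mathbb C^+$ where $\operatorname{Im}h\ge0$. In particular, $S$ is holomorphic.

The cluster set of $S$ at a real point $x$ is a compact connected subset of $\mathcal O$ on which $h=x$. Since $h$ is not constant, this set is a single point. So $S$ extends continuously, with $h(S(x))=x$. By the open mapping theorem and (a),
$$
z\in\mathcal O\cap\mathbb C^+,\ \ \operatorname{Im}h(z)\ge0\quad\Longrightarrow\quad z=S(h(z)).\tag{B.1}
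$$

The numbers $\operatorname{Im}\vartheta(z)$ and $\operatorname{Im}z$ have opposite signs, so $\Omega=\{x\in\mathbb R:S(x)\in\mathbb C^+\}$. Across $\Omega$, $S$ continues as a local inverse of $h$. Near infinity, $S$ coincides with the local inverse of $h$, which is real on $\mathbb R$. Hence $\Omega$ is bounded and $\Phi(x)\to0$ as $x\to\infty$. On each component of $\Omega$, $\rho$ is analytic and vanishes at the endpoints, so it is nowhere locally constant.

**Step 2: the second sheet.** Define
$$
\mathcal U=\{z\in\mathcal O\cap\mathbb C^-:h(z)\in\mathbb C^+\},\qquad\Xi(z)=\vartheta(z)-\Phi(h(z)),\quad z\in\mathcal U .
$$
For $x\in\Omega$, put $\gamma(x)=\overline{S(x)}$. Near $\gamma(x)$, the function $h$ is a conformal coordinate and $\Xi$ continues holomorphically. Moreover,
$$
\Xi(\gamma(x))=2i\rho(x).\tag{B.2}
$$

Let $J$ be a component of $\Omega$. Then $\gamma(J)$ is a simple arc in $\mathbb C^-$ with distinct real endpoints. Let $V_J$ be the bounded region that it cuts off from $\mathbb C^-$. The set $E=\{\overline{S(x)}:x\in\mathbb C^+\}$ is connected and unbounded, and it misses $\gamma(J)$. So it misses $V_J$. Since $\gamma(\Omega)$ lies in the closure of $E$, it also misses $V_J$.

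Near a point of $\gamma(J)$, the side on which $h\in\mathbb C^-$ belongs to $E$, by (B.1). The other side must therefore belong to $V_J$. Consequently, a connected subset of $\mathcal U$ that accumulates at $\gamma(J)$ lies in $V_J$, and it accumulates at no other arc $\gamma(J')$.

**Step 3: no return.** We claim that $\mathcal U$ contains no open simple arc on which $\operatorname{Re}\Xi=0$ and whose two ends converge to points of $\gamma(\Omega)$.

Suppose it does. By Step 2, both ends lie on the same $\gamma(J)$. Together with a piece of $\gamma(J)$, possibly a single point, the arc forms a Jordan curve in $\mathcal O\cap\mathbb C^-$. By the maximum principle for $\vartheta$, its interior lies in $\mathcal O$. By the minimum principle for $\operatorname{Im}h$, its interior lies in $\mathcal U$. The harmonic function $\operatorname{Re}\Xi$ vanishes on the curve, by (B.2), and hence inside it. So $\Xi$ is constant on the component of $\mathcal U$ that contains the arc. By (B.2), $\rho$ is then constant on an interval of $\Omega$, which contradicts Step 1.

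**Step 4: a path from each mode.** Let $x_0$ be a mode and let $y_0=2\rho(x_0)\le2K$. We construct a continuous path such that
$$
z(y_0)=\gamma(x_0),\qquad z(y)\in\mathcal U\ \text{ and }\ \Xi(z(y))=iy\quad\text{for }y_0<y\le4K .
$$
Near $x_0$ we have $\rho(x)=\rho(x_0)-C(x-x_0)^{2k}(1+o(1))$, with $C>0$ and $k\ge1$. For small $s>0$, the equation $\rho(x)=\rho(x_0)+s$ has a continuous branch of solutions in $\mathbb C^+$, leaving $x_0$ in the direction $e^{i\pi/2k}$. By (B.2), this starts the path.

Take a maximal continuation on an interval $[y_0,y^*)$ with $y^*\le4K$. It stays in the bounded set $V_J$, and $|\vartheta|\le5K$ along it. So it has an accumulation point $z^*\in\mathcal O$ as $y\uparrow y^*$. Whenever $\Xi$ continues to a nonconstant holomorphic function near $z^*$, the path converges to $z^*$, because the solutions of $\Xi=iy^*$ are isolated. We now exclude three possibilities.

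- *$z^*$ is a pole of $h$.* Then $iy^*=\vartheta(z^*)$ is real, which is false.

- *$z^*$ is real and is not a pole.* Put $x^*=h(z^*)\in\mathbb R$. From $\vartheta(z^*)-\Phi(x^*)=iy^*$ we obtain $\rho(x^*)=y^*>0$ and $\vartheta(z^*)=\operatorname{Re}\Phi(x^*)$. Also $h'(z^*)\le0$, since otherwise $h$ would map nearby points of $\mathbb C^-$ into $\mathbb C^-$. So $\Xi$ continues across $z^*$, and $\operatorname{Re}\Xi'(z^*)<0$ by (b). For $y$ near $y^*$,
$$
\frac{d}{dy}\operatorname{Im}z(y)=\operatorname{Re}\frac1{\Xi'(z(y))}<0 .
$$
This is incompatible with $\operatorname{Im}z(y)$ being negative and tending to $0$.

- *$z^*\in\mathbb C^-$ and $h(z^*)$ is real.* By (B.1), $z^*\in\gamma(\Omega)$. The path is simple, since $\Xi$ is injective along it. This contradicts Step 3.

Hence $z^*\in\mathcal U$. The function $\Xi$ is not constant on this component of $\mathcal U$, so the path converges to $z^*$. In suitable local coordinates, $\Xi$ is a power map, so the path can be prolonged. By maximality, $y^*=4K$.

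**Step 5: counting.** Two paths from different modes can meet only at a common value of $y$. Up to their first meeting, they would form an arc of the kind excluded in Step 3. So different modes give different solutions of $\Xi(z)=4iK$ in $\mathcal U$.

All these solutions lie in the bounded set $\mathcal R=\{z\in\mathcal O:|\vartheta(z)-4iK|<2K\}$. The closure of $\mathcal R$ lies in $\mathcal O\cap\mathbb C^-$. It also lies in $\mathcal U$. Indeed, if $\operatorname{Im}h(z)\le0$ at one of its points, then (B.1), applied to $\bar z$, would give $|\vartheta(z)|\le K$. On $\partial\mathcal R$,
$$
|\Xi-\vartheta|\le K<2K=|\vartheta-4iK| .
$$
By Rouché's theorem, $\Xi-4iK$ and $\vartheta-4iK$ have the same number of zeros in $\mathcal R$. This number is at most $r$. $\square$

### B.2 Proof of Theorem 3.1

**Part (i).** Take $\vartheta=\theta$ as in (L1), $h(z)=z+\theta(z)$ and $\eta=\infty$. The inequality $\operatorname{Im}h(S)\ge0$ reads $v\sum_i\nu_i|S-t_i|^{-2}\le1$. It gives $|\theta'(S)|\le1$ and, by Cauchy–Schwarz, $|\Phi|\le\sqrt v$. So (a) holds, and the density is $\rho/(\pi v)$. On $\Omega$,
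$$
\operatorname{Re}\Phi'=1-\operatorname{Re}\frac1{1+\theta'(S)}\le\frac12 .
$$
The expression in (b) equals $-1+h'(z)(1-\operatorname{Re}\Phi'(x))$, which is at most $-1$. This proves (i).

For the other parts, use the notation of (L2) and put $F=\sum_ic_it_i^2|S-t_i|^{-2}$. Cauchy–Schwarz and a direct computation give
$$
|\Theta|^2\le cF,\qquad\operatorname{Im}(S\Theta)=-F\operatorname{Im}S .\tag{B.3}
$$
If (a) holds with $\vartheta=\theta$, then (2.2) and Stieltjes inversion show that $\Omega\subset(0,\infty)$. They also show that the density of $\log\lambda$ at the point $\log x$ is $\rho(x)/(\pi c)$.

**Part (ii).** For $\beta=\delta_1$, the system (2.1) reduces to $h(z)=x$, where $h(z)=z(1+\theta(z))$. By (B.3), $\operatorname{Im}x=(1-F)\operatorname{Im}S$. Hence $F\le1$ and $|\Theta|\le\sqrt c$. So (a) holds with $\vartheta=\theta$ and $\eta=\infty$.

Let $k(x)=1/S(x)$. It solves
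$$
x=\mathsf x(k):=\frac1k-\sum_i\frac{c_i}{k-1/t_i}.
$$
For $x\in\Omega$, taking imaginary parts gives $|k|^{-2}=\sum_ic_i|k-1/t_i|^{-2}$. Now use the identity $\operatorname{Re}\zeta^{-2}=|\zeta|^{-2}-2(\operatorname{Im}\zeta)^2|\zeta|^{-4}$, and then Cauchy–Schwarz:
$$
\operatorname{Re}\mathsf x'(k)=2(\operatorname{Im}k)^2\Big(|k|^{-4}-\sum_ic_i|k-1/t_i|^{-4}\Big)\le2(\operatorname{Im}k)^2|k|^{-4}\Big(1-\frac1c\Big)\le0 .\tag{B.4}
$$
Thus $\operatorname{Re}k'(x)\le0$. Define $\Xi_0(z)=1/z-k(h(z))$. At a real $z$ with $h(z)=x\in\Omega$ and $h'(z)\le0$,
$$
\operatorname{Re}\Xi_0'(z)=-z^{-2}-h'(z)\operatorname{Re}k'(x)<0 .\tag{B.5}
$$
We have $\Xi=h\,\Xi_0$. At a point as in (b), $\operatorname{Re}\Xi_0(z)=0$, and so $\operatorname{Re}\Xi'(z)=x\operatorname{Re}\Xi_0'(z)<0$. This is (b), and the claim for $\log\lambda$ follows.

Now let $c<1$. Keep the same $h$, but take
$$
\vartheta(z)=\frac1z-\frac{1-c}{h(z)} .
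$$
This rational function vanishes at infinity and is regular at $0$. Its poles are the $r$ simple positive zeros $z_i$ of $1+\theta$. The residues $-(1-c)/(z_i\theta'(z_i))$ are positive, so $\vartheta$ has the required form. By (2.2),
$$
\Phi(x)=\frac{c+\Theta(x)}x=c\int\frac{\mu(d\lambda)}{x-\lambda},\qquad\mu=\mu(c,\nu,\delta_1).
$$
This function is bounded, because $\Theta$ is bounded and $\mu$ is supported in $[(1-\sqrt c)^2\min_it_i,\infty)$. So (a) holds, and $\rho/(\pi c)$ is the density of $\lambda$. Here $\Xi=\Xi_0$, so (b) is (B.5).

**Part (iii).** After rescaling, we may assume that $\beta$ has mean $1$ and support in $[0,2\kappa]$. All constants below depend only on $\kappa$. Let
$$
\Psi(\omega)=\int\frac{s\omega}{1-s\omega}\,\beta(ds)=\omega+m_2\omega^2+\cdots,\qquad1\le m_2\le2\kappa .
$$
By Cauchy's estimates, there is $\eta\in(0,1)$ with the following properties.

- $\Psi$ is injective on $\{|\omega|\le2\eta\}$, and $\frac12<|\Psi(\omega)/\omega|<2$ there.
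- Its inverse $\omega(u)$ is defined for $|u|<\eta$ and preserves each half-plane.
- On this disc, $L(u)=\log(u/\omega(u))=m_2u+\cdots$ satisfies $|L|\le\frac12$ and $\operatorname{Re}L'\ge\frac12$, and its first three derivatives are bounded.

Take $\vartheta=\theta$, $h(z)=ze^{L(\theta(z))}$ and $K=\sqrt{3c}$, with $c$ so small that $6K<\eta$.

*Verification of (a).* Suppose $z\in\mathcal O\cap\mathbb C^+$ and $h(z)=x\in\mathbb C^+$. Then $(z,1/\omega(\theta(z)))$ solves (2.1), so $z=S(x)$.

Conversely, consider the nonempty open set of $x\in\mathbb C^+$ for which $|1/\tilde S(x)|<\eta/2$. On this set, $|\Theta|<\eta$ and $x=Se^{L(\Theta)}$. Write $\Theta=u-iy$ and $\alpha=\arg S$. Then
$$
\alpha=\arg x-\operatorname{Im}L(\Theta)\ge y/2 .\tag{B.6}
$$
By (B.3), $F=-u+y\cot\alpha\le3$. Hence $|\Theta|\le K$ and $|1/\tilde S|\le2K<\eta/3$. So the set is also closed in $\mathbb C^+$, and it equals $\mathbb C^+$. Finally, $S(\mathbb C^+)$ is connected and unbounded, so it lies in $\mathcal O$. This proves (a).

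*Verification of (b).* Fix $x\in\Omega$, so that $\arg x=0$ in (B.6). Put $\Lambda=L'(u)$ and $q=L'(\Theta)/\Lambda$. By Taylor's formula,
$$
\alpha=\Lambda y+O(y^3),\qquad q=1+i\epsilon+O(y^2),
$$
where $\epsilon$ is real and $\epsilon=O(y)$. Define
$$
p_i=\frac{c_it_i\operatorname{Im}S}{y\,|S-t_i|^2},\qquad\zeta_i=e^{i\alpha}\,\frac{\bar S-t_i}{S-t_i},\qquad\zeta=\sum_ip_i\zeta_i,\qquad d=1-\operatorname{Re}\zeta .
$$
The $p_i$ sum to one and $|\zeta_i|=1$. Hence $|1-\zeta|^2\le2d$. Moreover,
$$
-\Lambda S\theta'(S)=\frac{\Lambda y}{\sin\alpha}\,\zeta=(1+O(y^2))\,\zeta .\tag{B.7}
$$
Next, by (B.6),
$$
1-\operatorname{Re}\zeta_i=\frac{2(|S|+t_i)^2\sin^2(\alpha/2)}{|S-t_i|^2}\ge\frac{8|S|t_i\sin^2(\alpha/2)}{|S-t_i|^2}=\frac{4p_i\,y\tan(\alpha/2)}{c_i}\ge\frac{p_iy^2}{c_i}.
$$
By Cauchy–Schwarz, $d\ge y^2\sum_ip_i^2/c_i\ge y^2/c$. That is, $y\le\sqrt{cd}$.

Differentiating $x=Se^{L(\Theta)}$ gives
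$$
\Lambda x\Theta'(x)=\frac1q-\frac1M,\qquad M=q\big(1+q\Lambda S\theta'(S)\big).
$$
By (B.7),
$$
M=(1-\zeta)-i\epsilon+O\big(y|1-\zeta|+y^2\big)=(1-\zeta)-i\epsilon+O(\sqrt c\,d).
$$
For small $c$, it follows that $\operatorname{Re}M\ge d/2$ and $|M|^2\le4d$. Therefore, again for small $c$,
$$
\Lambda x\operatorname{Re}\Theta'(x)\le1+O(\sqrt c)-\tfrac18\le1 .
$$

Now let $z$ be as in (b). Then $z>0$ and $\theta(z)=u$. Also, $s:=-zh'(z)/x=-1-\Lambda z\theta'(z)$ is nonnegative. Hence
$$
z\big(\theta'(z)-h'(z)\operatorname{Re}\Theta'(x)\big)=-\frac{1+s}\Lambda+sx\operatorname{Re}\Theta'(x)\le-\frac1\Lambda<0 .
$$
This proves (b) and completes the proof. $\square$

### B.3 Gaussian smoothing

We use the following classical fact (Karlin (1968), Chapter 5). If a nonzero finite signed measure has at most $k$ sign changes, then its convolution with $\varphi_b$ has at most $k$ real zeros, counted with multiplicity.

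Let $\mathcal L_m$ be the set of probability measures $\mu$ on $\mathbb R$ such that, for every $b>0$, $(\mu*\varphi_b)'$ has at most $2m-1$ sign changes.

**Lemma B.2.** *The set $\mathcal L_m$ is weakly closed. It contains every law with a continuous density that vanishes at $\pm\infty$ and has at most $m$ modes. If $\mu\in\mathcal L_m$, then $(\mu*\varphi_b)'$ has at most $2m-1$ real zeros, counted with multiplicity.*

*Proof.* Weak convergence implies pointwise convergence of the smoothed derivatives, which gives the first claim. A density as in the statement is monotone on each of at most $2m$ intervals that partition $\mathbb R$. So its distributional derivative has at most $2m-1$ sign changes, and the classical fact gives the second claim. For the third, apply the same fact to $(\mu*\varphi_{b/2})'$ and use the semigroup property. $\square$

The laws in Theorem 3.1(i), and the laws of $\log\lambda$ in (ii) and (iii), therefore belong to $\mathcal L_r$.

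### B.4 Proof of Theorem 3.2

**Reductions.** Condition on the exponents. We may assume that their relative frequencies converge to $\pi_1,\dots,\pi_r$. Let $\tau_i$ be the variance and $R_i$ the correlation matrix of the wavelet coefficients with exponent $\breve H_i$. By Lemma A.1, there is a constant $\kappa$ such that
$$
\kappa^{-1}I\le R_i\le\kappa I,\qquad\|R_i^{1/2}-R_k^{1/2}\|\le\kappa|\breve H_i-\breve H_k|,\qquad\log\frac{\tau_i}{\tau_k}=(\breve H_i-\breve H_k)(2\log a+O(1)).\tag{B.8}
$$
We can write
$$
\mathcal W(a)=\mathbf PT^{1/2}GT^{1/2}\mathbf P^\top,\qquad G=ZZ^\top/N .
$$
Here $T$ is diagonal with entries among the $\tau_i$, and the rows of $Z$ are independent with laws among the $\mathcal N(0,R_i)$.

For a unit vector $u$, the Gaussian vector $Z^\top u$ has a covariance matrix of trace $N$ and norm at most $\kappa$. Bernstein's inequality and a net argument (Vershynin (2018), Sections 2.8 and 4.4) give $C_1=C_1(\kappa)$ such that, for $c_n\le1$,
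$$
\mathbb P\big(\|G-I\|\le C_1\sqrt{c_n}\big)\to1 .\tag{B.9}
$$
We choose $c_*\le c_0(\kappa)$ so small that $C_1\sqrt{c_*}\le1/4$ and $\kappa c_*\le1/4$.

Under (O), $\mathcal W(a)$ has the same eigenvalues as $T^{1/2}GT^{1/2}$. Under (G), by (B.9), its log-eigenvalues are uniformly within $o_{\mathbb P}(1)$ of those of $T^{1/2}\mathbf P^\top\mathbf PT^{1/2}$. This error does not affect the weak limits below. So, under (G), we replace $G$ by $\mathbf P^\top\mathbf P$, which has the same form with $N=p$ and $R_i=I$.

It suffices to prove the theorem along some further subsequence of any given subsequence. We may thus assume that $e_n$, the numbers $\operatorname{tr}(R_i^2)/N$ and the numbers $e_n^{-1}\log(\tau_i/\tau_k)$ all converge, the last in $[-\infty,\infty]$. Place $i$ and $k$ in the same *group* if the last limit is finite.

Fix a group with $m$ Hurst modes and total probability $\bar\pi$. Let $\tau$ and $R$ be the variance and the correlation matrix of one of its members. Let $\mathcal I_0$ be the set of its rows. Let $\mathcal I_+$ and $\mathcal I_-$ be the rows of the groups with larger and smaller variances, and let $\mathcal I_*=\mathcal I_+\cup\mathcal I_-$. Matrix blocks are labeled accordingly. Define
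$$
\xi_\ell=e_n^{-1}\log(\lambda_\ell/\tau),\qquad D=e_n^{-1}\log(T_0/\tau).
$$
The e.s.d. of $D$ converges to a law $\nu$ with at most $m$ atoms. Let $\mu_n$ be the empirical law of the $\xi_\ell$ with $|\mathcal I_-|<\ell\le|\mathcal I_-|+|\mathcal I_0|$.

**Lemma B.3.** *The Lévy distance from $\mu_n$ to $\mathcal L_m$ tends to zero in probability. Moreover:*

*(i) under (O), $\mu_n$ is supported in a fixed compact interval with probability tending to one;*

*(ii) under (O) with $c_n\to0$, $\mu_n\to\nu\boxplus\sigma_{\bar\pi v}$ in probability, where $v=\lim\operatorname{tr}(R^2)/N\in[1,\kappa]$;*

*(iii) under (G), $\mu_n$ converges in probability to a nonrandom law.*

*Proof.* Claim (i) follows from (B.9) and the min-max principle.

Let $y$ range over a compact set and put $x=\tau e^{e_ny}$. The number of $\xi_\ell<y$ equals the number of negative eigenvalues of $G-xT^{-1}$. By the additivity of inertia, this is the sum of the corresponding numbers for the two matrices
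$$
M_*=G_{**}-xT_*^{-1},\qquad M_0=G_{00}-xT_0^{-1}-G_{0*}M_*^{-1}G_{*0}.
$$
Let $\Gamma$ be the standard Gaussian matrix obtained by whitening each row of $Z_0$. By (B.8), $\|R_i^{1/2}-R^{1/2}\|\to0$ for every $i$ in the group.

*Case 1: $e_n\to0$.* The diagonal matrix $I-xT_*^{-1}$ is negative exactly on $\mathcal I_-$. The moduli of its entries, divided by $e_n$, tend to infinity. By (B.9), with probability tending to one, $M_*$ has $|\mathcal I_-|$ negative eigenvalues and $\|M_*^{-1}\|=o(1/e_n)$. Hence, in operator norm,
$$
M_0/e_n=D+(G_{00}-I)/e_n-yI+o_{\mathbb P}(1).
$$
So $\mu_n$ has the same limit as the e.s.d. of $D+(G_{00}-I)/e_n$.

The entries of $G_{00}-\Gamma R\Gamma^\top/N$ have variance $o(1/N)$. They are centered, on the diagonal because $\operatorname{tr}R_i=\operatorname{tr}R$. By the Hoffman–Wielandt inequality, we may replace $G_{00}$ by $\Gamma R\Gamma^\top/N$.

By Wang and Paul (2014), Theorem 2.1 with $A_p=I$, the e.s.d. of $(\Gamma R\Gamma^\top/N-I)/e_n$ converges to $\sigma_{\bar\pi v}$. This matrix is orthogonally invariant, and its norm is bounded with probability tending to one. It is therefore asymptotically free from $D$ (Voiculescu (1991), Collins and Śniady (2006)). This proves (ii), and the limit belongs to $\mathcal L_m$ by Theorem 3.1(i).

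*Case 2: $\lim e_n>0$.* Now $xT_+^{-1}\to0$, while the diagonal entries of $xT_-^{-1}$ tend to infinity. The norms of $G$ and $G_{++}^{-1}$ are bounded with probability tending to one. Under (G), the latter holds because $\lim|\mathcal I_+|/p<1$. So, with probability tending to one, $M_*$ has $|\mathcal I_-|$ negative eigenvalues. Also, $M_*^{-1}=\operatorname{diag}(G_{++}^{-1},0)+o_{\mathbb P}(1)$.

Let $\Pi$ be the projection onto the orthogonal complement of the rows of $Z_+$. Then, in operator norm,
$$
M_0=\frac{Z_0\Pi Z_0^\top}N-xT_0^{-1}+o_{\mathbb P}(1)=\frac{\Gamma B\Gamma^\top}N-xT_0^{-1}+o_{\mathbb P}(1),\qquad B=R^{1/2}\Pi R^{1/2},
$$
and $B$ is independent of $\Gamma$. It thus suffices to consider the log-eigenvalues, divided by $e_n$, of
$$
N^{-1}(T_0/\tau)^{1/2}\,\Gamma B\Gamma^\top(T_0/\tau)^{1/2}.
$$

Under (G), $B$ is a projection of rank $|\mathcal I_0|+|\mathcal I_-|$. Up to a scale factor, the e.s.d. converges to a Marchenko–Pastur law with at most $m$ population atoms and ratio $\lim|\mathcal I_0|/(|\mathcal I_0|+|\mathcal I_-|)\le1$. Theorem 3.1(ii) gives (iii) and the first claim.

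Under (O), we have $0\le B\le\kappa I$ and $\operatorname{tr}B/N\ge1-\kappa c_n\ge1/2$ for large $n$. Also, $0<\lim|\mathcal I_0|/N\le c_0(\kappa)$. For any deterministic sequence of such matrices $B$, every subsequence has a further one along which their e.s.d. converges. By (L2) and Theorem 3.1(iii), the distance to $\mathcal L_m$ tends to zero in probability. Since the sequence is arbitrary, the convergence is uniform in $B$. Conditioning on $B$ completes the proof. $\square$

**Conclusion of the proof.** Pass to a subsequence along which the conclusions of Lemma B.3 hold almost surely for all groups, and fix an outcome. By tightness and Lemma B.2, any further subsequence has one along which, for each group, $\mu_n$ converges to some $\mu\in\mathcal L_m$.

In the coordinate $\xi$ attached to a given group, the other groups escape to infinity. So $\delta_n\widehat f_b$, written in this coordinate, converges to $\bar\pi\,\mu*\varphi_b$ locally uniformly on $\mathbb C$. By Lemma B.2 and Hurwitz's theorem, its derivative eventually has at most $2m-1$ zeros in any fixed window $[-A,A]$. So it has at most $m$ modes there. Summing over the groups, the windows contain at most $r$ modes.

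Under (O), $\widehat f_b$ is strictly convex at points farther than $b\delta_n$ from every $\widehat H_\ell$. By Lemma B.3(i), all its modes lie in the windows once $A$ is large. Thus $\widehat r(b)\le r$. By the classical fact in Section B.3, the bound persists for all $b'>b$. This proves (i).

Under (G), tightness shows that $\delta_n\widehat f_b<\epsilon$ outside the windows once $A$ is large. This proves (ii).

If $\Delta_{\min}/\delta_n\to\infty$, then by (B.8) there are $r$ groups. Each window contains a mode whose rescaled height tends to the maximum of $\bar\pi\,\mu*\varphi_b$. Under (G), this maximum depends only on $b$ and the probabilities $\pi_i$. This proves (iii). $\square$

### B.5 Proof of Proposition 4.1

Take $\pi_i=1/r$ and $\breve H_i=\frac12+is\delta_n$, with $s=5\sqrt\kappa$. Let $\nu$ be uniform on $\{s,2s,\dots,rs\}$. Apply Lemma B.3(ii) at the scales $a$ and $2^qa$, along a suitable sequence of sample sizes. After centering and division by $\sqrt{c_n}$, the two log-spectra converge to $\nu\boxplus\sigma_{v_1}$ and $\nu\boxplus\sigma_{v_2}$, where $v_1\le\kappa$ and $v_2\ge2^q$.

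Let $Q_1$ and $Q_2$ be the quantile functions of these laws, and put $Q=Q_2-Q_1$. Up to centering and a constant factor, the empirical law of the $\widetilde H_\ell/\sqrt{c_n}$ converges in probability to the law of $Q(U)$, where $U$ is uniform on $(0,1)$.

Put $u_i=i/r$. By Weyl's inequality, $|Q_1-is|\le2\sqrt{v_1}<s/2$ on $(u_{i-1},u_i)$. By Theorem 3.1(i), the first density is positive on exactly $r$ intervals. So $Q_1$ is $C^1$ on each $(u_{i-1},u_i)$, and $Q_1'\to\infty$ at both ends.

The second density is at most $1/(\pi\sqrt{v_2})$. The set where it is positive is homeomorphic to $\{z\in\mathbb R:v_2\int(z-t)^{-2}\nu(dt)>1\}$ (Biane (1997)). For large $q$, this set is an interval. So we can choose $q$ such that $Q_2$ is $C^1$ on $(0,1)$ and $Q_2(u_i)-Q_2(u_{i-1})\ge3s$ for all $i$.

Fix $1\le i<r$. The function $Q$ has a positive total increment over each of $(u_{i-1},u_i)$ and $(u_i,u_{i+1})$. On the other hand, $Q'\to-\infty$ on both sides of $u_i$. Hence $Q$ attains its supremum over the first interval, and its infimum over the second, at interior critical points. The two critical values are at distance less than $s/2$ from $Q_2(u_i)-is$ and $Q_2(u_i)-(i+1)s$, respectively. As $i$ varies, these reference points are at least $s$ apart. We thus obtain $2r-2$ distinct critical values.

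At a critical value $y$, we have $b^{-1}\mathbb P(|Q(U)-y|\le b)\to\infty$ as $b\to0$. So the Gaussian smoothing of the law of $Q(U)$ tends to infinity at $y$. At almost every point, it stays bounded. Choose such points between consecutive critical values and on both sides of them. For small $b$, the smoothed density is larger at each critical value than at the two neighboring chosen points. These finitely many strict inequalities persist under weak convergence, and they force at least $2r-2$ modes. $\square$
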